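\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tL}{\mathcal{L}}
\newcommand{\tN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\full}{\mathrm{full}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Neighborhood Sampling Learns the Same \\ Graph Neural Network, Then Forgets It}
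\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large graph neural networks are trained on sampled neighborhoods, in the hope that a large sample reproduces full-graph training. Niu, Anitescu, and Chen showed that, on a fixed graph and at a fixed training time, a Gaussian process model of sampled training converges to the full-graph one. We determine how fast and for how long convergence holds for an infinitely wide network whose neighborhoods are redrawn at every step. With fanout $k$, the error at time $t$ is of order at most $(1+t)/k$ for smooth activations and $k^{-1/2}+t/k$ for ReLU. Both rates are sharp. The constants involve the smallest eigenvalue of the normalized training kernel, but not the graph size or the degrees. For layer-wise sampling with $n$ samples on a nondegenerate graph, convergence is uniform up to time $T_n$ if and only if $T_n=o(n)$. Afterward, the predictions near the training set collapse to a label propagation rule that depends on neither the node features nor the initialization. In particular, sampling need not enlarge the covariance, which settles a question left open by Niu et al.
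\end{abstract}

\section{Introduction}
A graph neural network (GNN) with $L$ layers predicts at a node by aggregating information from its $L$-hop neighborhood. On a large graph this neighborhood is too big to process, so each training step aggregates over a random part of it. The two standard schemes draw a set of nodes for each layer~\citep{Chen2018a} or a few neighbors for each node~\citep{Hamilton2017}. Each aggregation is unbiased, but the gradient of the loss is not~\citep{Chen2018}. It is therefore natural to ask whether sampled training produces the same predictor as full-graph training.

\citet{Niu2025} studied this question for the graph convolutional network~\citep[GCN;][]{Kipf2017} at infinite width. There, the initial network is a Gaussian process~\citep[GP;][]{Niu2023}, and training is driven by a neural tangent kernel~\citep[NTK;][]{Jacot2018,Lee2019,Du2019}. They represent sampling by masking matrices in the kernel recursions. Their Theorem~7 states that the resulting GP converges to the full-graph GP at each training time as the sample grows. The theorem follows from continuity. It gives no rate, it fixes the graph, and for node-wise sampling it lets the fanout reach the maximum degree, at which point nothing is sampled. They also ask whether sampling always enlarges the prior and posterior covariances.

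We prove a sharp form of this theorem. Our main results concern a network that shares one sample among all its channels and draws a new sample at each step, as implementations do. We treat the masked model as well. The findings are as follows.
\begin{enumerate}[leftmargin=*]
\item (Section~\ref{sec:early}) For any unbiased sampler with independent layers and aggregation variance $\eps^2$, sampled and full-graph training differ at time $t$ by $O(\eps^2+t\eps^2)$ for smooth activations and by $O(\eps+t\eps^2)$ for ReLU. Each term is necessary. On a bounded time interval, the bound is uniform over all graphs with mean aggregation, so the fanout needed for a given accuracy does not grow with the degrees.

\item (Section~\ref{sec:late}) For layer-wise sampling of size $n$, we identify what is learned after time $n$. At nodes whose neighbors all lie next to the training set, it is an explicit label propagation rule, independent of the features, the depth, the activation, and the initialization. Consequently, the sampling limit is uniform over $[0,T_n]$ exactly when $T_n=o(n)$, and it does not commute with the time limit.

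\item (Sections~\ref{sec:discussions} and~\ref{sec:sage}) For the masked model, we strengthen Theorem~7 of \citet{Niu2025} to a rate that is uniform in time. We answer their covariance question in the negative in both models. The upper bounds extend to GraphSAGE.
\end{enumerate}

\section{Background: Infinitely Wide GCN on Sampled Neighborhoods}\label{sec:background}
We mostly follow the notation of \citet{Niu2025}. The graph has $N$ nodes, a normalized adjacency matrix $A\in\real^{N\times N}$, and features $X^{(0)}\in\real^{N\times d_0}$. A \emph{sample} is a tuple $\omega=(A_1,\ldots,A_L)$ of matrices that stand in for $A$. We write $o=(A,\ldots,A)$ for the full graph. On the sample $\omega$, the GCN computes
\begin{equation}\label{eqn:gcn}
Z^{(l)}=\frac{\sigma_w}{\sqrt{d_{l-1}}}A_lX^{(l-1)}W^{(l)}+\sigma_b\ones b^{(l)},\qquad X^{(l)}=\phi(Z^{(l)}),
\end{equation}
and outputs the single column $Z^{(L)}$. The parameters are initialized as independent standard normals.

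We assume throughout that $\sigma_w,\sigma_b>0$ and that $\phi$ is either ReLU or \emph{smooth}. The latter means that $\phi$ is not affine and has bounded continuous derivatives of orders one to three. Examples are erf, tanh, softplus, and GELU.

\subsection{Samplers}
One number summarizes what our upper bounds need from a sampler.

\begin{definition}[Accuracy]\label{def:accurate}
Let $0<\eps\le1$. A random sample $\omega$ is \emph{$\eps$-accurate} if $A_1,\ldots,A_L$ are independent, take finitely many values, have mean $A$, and satisfy
\[
\mean\Big\|\sum_v(A_l-A)_{xv}\,e_v\Big\|^2\le\eps^2\max_v\mean\|e_v\|^2
\]
for every layer $l$, every node $x$, and every family $(e_v)$ of random vectors in a Hilbert space that is independent of $A_l$.
\end{definition}

Table~\ref{tab:samplers} lists the three samplers of \citet{Niu2025}. Each rescales the sampled entries so that $\mean A_l=A$. The values of $\eps^2$ follow by conditioning on $(e_v)$ and adding the variances of independent terms. For mean aggregation, where $A_{xv}=1/|\tN(x)|$ on the neighborhood $\tN(x)$, node-wise sampling admits $\eps^2=1/k$ on every graph. The definition also allows some layers to be left unsampled.

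\begin{table}[t]
\centering
\caption{Samplers and their accuracy. One may take $\eps^2$ to be the maximum of the last column over $x$ and $l$.}
\label{tab:samplers}
\small
\begin{tabular}{lll}
\toprule
Sampler & Rule in layer $l$ & Variance bound\\
\midrule
Layer-wise, with replacement & draw $n$ nodes from $p_l$ & $n^{-1}\sum_vA_{xv}^2/p_l(v)$\\
Layer-wise, without replacement & keep $v$ independently w.p.\ $q_l(v)$ & $\sum_v(1/q_l(v)-1)A_{xv}^2$\\
Node-wise, fanout $k$ & $x$ keeps each neighbor independently & $(1/q_x-1)\sum_vA_{xv}^2$\\
 & w.p.\ $q_x=\min\{1,k/|\tN(x)|\}$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Covariance and Tangent Kernel}\label{sec:kernels}
Evaluating one network on finitely many samples amounts to running it on disjoint copies of the graph, with a block-diagonal adjacency matrix in each layer. The usual layer-by-layer recursions~\citep[Theorems~1 and~2]{Niu2025} then give the covariance and the NTK between two samples $\omega$ and $\omega'$:
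\begin{equation}\label{eqn:kernels}
\begin{aligned}
K^{(l)}_{\omega\omega'}&=\sigma_b^2\ones\ones^T+\sigma_w^2A_lC^{(l-1)}_{\omega\omega'}(A_l')^T,
&C^{(l)}_{\omega\omega'}&=\mean[\phi(Z)\phi(Z')^T],\\
\Theta^{(l)}_{\omega\omega'}&=\sigma_b^2\ones\ones^T+\sigma_w^2A_lV^{(l-1)}_{\omega\omega'}(A_l')^T,
&\dot C^{(l)}_{\omega\omega'}&=\mean[\dot\phi(Z)\dot\phi(Z')^T].
\end{aligned}
\end{equation}
Here $V^{(l)}=C^{(l)}+\Theta^{(l)}\odot\dot C^{(l)}$ and $V^{(0)}=C^{(0)}=X^{(0)}(X^{(0)})^T/d_0$. The pair $(Z,Z')$ is centered Gaussian with covariance blocks $K^{(l)}_{\omega\omega}$, $K^{(l)}_{\omega\omega'}$, and $K^{(l)}_{\omega'\omega'}$. We omit the superscript when $l=L$, and we write $K=K_{oo}$ and $\Theta=\Theta_{oo}$.

The \emph{masked model} of \citet[Theorems~4--6]{Niu2025} averages over the sample before each activation:
\begin{equation}\label{eqn:masked}
\widetilde K^{(l)}=\sigma_b^2\ones\ones^T+\sigma_w^2\mean[A_l\widetilde C^{(l-1)}A_l^T],\qquad
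\widetilde\Theta^{(l)}=\sigma_b^2\ones\ones^T+\sigma_w^2\mean[A_l\widetilde V^{(l-1)}A_l^T],
\end{equation}
where $\widetilde C$ and $\widetilde V$ are formed from $\widetilde K$ and $\widetilde\Theta$ as above. In~\eqref{eqn:gcn}, however, all channels share $A_l$, so a large width does not perform this average. On a random sample, the wide network is a mixture of Gaussians, much like single-head attention~\citep{Hron2020}. Proposition~\ref{prop:loewner} shows that the covariance of this mixture can differ from $\widetilde K$. We therefore work with~\eqref{eqn:kernels} and return to~\eqref{eqn:masked} in Section~\ref{sec:discussions}.

\section{Evolution Under Resampling}\label{sec:evolution}
Let $b$ be the set of $N_b$ training nodes, with labels $y$. A training step draws a new sample $\omega'$ and descends the loss $\frac1{2N_b}\sum_{x\in b}(f(x,\omega')-y_x)^2$. With a constant NTK, this update is affine in $f$, and $\omega'$ is independent of the current iterate. Hence the iterate, averaged over past samples, performs gradient descent on the expected loss. The continuous-time version, with the learning rate absorbed into $t$, is
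\begin{equation}\label{eqn:ODE}
\frac{d}{dt}f_t(x,\omega)=-\frac1{N_b}\sum_{x'\in b}\mean_{\omega'}\Big[\Theta_{\omega\omega'}(x,x')\big(f_t(x',\omega')-y_{x'}\big)\Big],
\end{equation}
where $f_0$ is the centered GP with covariance $K_{\omega\omega'}$. As in \citet{Niu2025}, the kernel ODE is taken as the definition of training at infinite width. Equation~\eqref{eqn:ODE} is the gradient flow of a finite least-squares problem, so $f_\infty$ exists.

The trained network can be used in two ways. \emph{Full-graph inference} returns $f_t(\cdot,o)$, which is a GP. \emph{Sampled inference} returns $f_t(\cdot,\omega)$ for one more independent sample $\omega$. We compare both with $f_t^{\full}$, the network that starts from the same $f_0$ and is trained and evaluated on $o$ alone. This is the GP of \citet[Theorem~3]{Niu2025}.

Let $\|\cdot\|_2$ denote the root mean square over the initialization and any random samples present. Let $\lambda\ge0$ be the smallest eigenvalue of $\Theta_{bb}/N_b$, where $\Theta_{bb}$ is the training block of $\Theta$. Set
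\[
\kappa_t=1+\min\{t,1/\lambda\},\qquad
\delta=\begin{cases}\eps^2,&\phi\text{ smooth},\\ \eps,&\phi\text{ ReLU}.\end{cases}
\]
Finally, let $B$ be a common upper bound on all $\sum_v|A_{xv}|$, $C^{(0)}(x,x)$, and $|y_x|$. Proofs are collected in Appendix~\ref{sec:proof}.

\section{The Sampling Limit of GCN}\label{sec:main}

\subsection{Early Training: Agreement With the Full Graph}\label{sec:early}
Sampling has two effects on the loss. It shifts the mean of the tangent features, and it adds a variance penalty. This decomposition is familiar from data augmentation~\citep{Bishop1995,Dao2019}. The two effects produce the two terms of the next bound.

\begin{theorem}\label{thm:early}
There is a constant $C_*$, depending only on $L$, $B$, $\sigma_w$, $\sigma_b$, and $\phi$, with the following property. For every graph, every $\eps$-accurate sampler, every $t\ge0$ with $C_*\kappa_t\delta\le1$, and every node $x$,
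\begin{align}
\|f_t(x,o)-f_t^{\full}(x)\|_2&\le C_*\kappa_t^2\,(\delta+t\eps^2),\label{eqn:early.full}\\
\|f_t(x,\omega)-f_t^{\full}(x)\|_2&\le C_*\kappa_t^2\,(\eps+t\eps^2).\label{eqn:early.sampled}
\end{align}
\end{theorem}

Since $\kappa_t\le1+t$, the theorem applies even when $\Theta_{bb}$ is singular. For example, take mean aggregation, a smooth activation, and a fixed training time. Then~\eqref{eqn:early.full} gives an error of $O(1/k)$, whatever the number of nodes, the degrees, and the number of labels. When $\lambda>0$, the factor $\kappa_t$ is bounded and the error grows at most linearly in $t$.

Because the two networks share an initialization, the theorem also controls their means and covariances. On a fixed graph, it then controls the posterior of \citet[Section~3]{Niu2025}, which is a smooth function of these moments when the observation noise is positive.

The dependence of~\eqref{eqn:early.full} on $\eps$ and $t$ cannot be improved, even for the mean prediction.

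\begin{proposition}\label{prop:sharp}
Let $D_t=\max_x|\mean f_t(x,o)-\mean f_t^{\full}(x)|$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Fix $L\ge2$, $\sigma_w$, $\sigma_b$, and $\phi$. There is $c>0$ such that, for every $k$, node-wise sampling of the output layer with fanout $k$ gives $D_t\ge c(1+t)/k$ for all $1\le t\le ck$ on some graph with mean aggregation. The values of $B$ and $\lambda>0$ do not depend on $k$.
\item For a two-layer ReLU network on a fixed two-node graph, layer-wise sampling with replacement has $\eps^2=1/n$ and gives $D_2\ge cn^{-1/2}$ for some $c>0$ and all large $n$.
\end{enumerate}
\end{proposition}

\subsection{Late Training: Collapse to Label Propagation}\label{sec:late}
Theorem~\ref{thm:early} stops being informative when $t$ reaches $\eps^{-2}$. To describe what follows, we fix the graph and a depth $L\ge2$, and we sample every layer by one of two schemes:
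\begin{itemize}[leftmargin=4em]
\item[(WR)] layer-wise with replacement, using $n$ draws from fixed positive distributions $p_l$;
\item[(WOR)] layer-wise without replacement, using $1/q_l(v)=1+a_l(v)/n$ for fixed $a_l(v)>0$.
\end{itemize}
In both cases $\eps^2=O(1/n)$, and $n\to\infty$ is the sampling limit. We require that the first layer can tell the nodes apart.

\begin{assumption}\label{ass:generic}
The matrix $\Theta_{bb}$ is invertible. For (WR), the rows of $AX^{(0)}$ are distinct, and each training row of $A$ has a zero entry. For (WOR), $(ADX^{(0)})(v,:)\ne(AD'X^{(0)})(v',:)$ whenever $v\ne v'$ and each of $D,D'$ is the identity with at most one diagonal entry set to zero.
\end{assumption}

The conditions involving $X^{(0)}$ hold for almost every feature matrix once they hold for $X^{(0)}=I$.

Let $U=\{v:A_{xv}\ne0\text{ for some }x\in b\}$ be the set of neighbors of the training nodes. We extend vectors $g\in\real^U$ by zero. The rescaled variance of the last aggregation, $Q(g)=\frac n{N_b}\sum_{x\in b}\var[(A_Lg)_x]$, does not depend on $n$:
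\[
Q(g)=\frac1{N_b}\sum_{x\in b}
\begin{cases}
\sum_vA_{xv}^2g_v^2/p_L(v)-(Ag)_x^2,&\text{(WR)},\\[2pt]
\sum_va_L(v)A_{xv}^2g_v^2,&\text{(WOR)}.
\end{cases}
\]

\begin{definition}[Label propagation limit]\label{def:lp}
Let $f^*=\beta^*\ones+Ag^*$, where
\[
(\beta^*,g^*)=\argmin_{\beta\in\real,\ g\in\real^U}\big\{Q(g):\ \beta+(Ag)_x=y_x\text{ for all }x\in b\big\}.
\]
A vector $\nu\in\real^N$ is \emph{covered} if $A^T\nu$ vanishes outside $U$.
\end{definition}

Under Assumption~\ref{ass:generic}, the minimizer exists and is unique. It involves only $A$, the labels, and the sampling probabilities of the last layer. For instance, if the block $A_{bU}$ has full row rank, (WOR) gives
\[
g^*=\Lambda^{-1}A_{bU}^T\big(A_{bU}\Lambda^{-1}A_{bU}^T\big)^{-1}(y-\beta^*\ones),\qquad
\Lambda=\diag\Big(a_L(v)\sum_{x\in b}A_{xv}^2\Big)_{v\in U}.
\]
Thus $f^*$ spreads reweighted labels over two hops. The coordinate vector of a node $x$ is covered when $\tN(x)\subset U$. If every node has a labeled neighbor in an undirected graph, then every vector is covered.

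\begin{theorem}\label{thm:late}
Let Assumption~\ref{ass:generic} hold and let $\nu$ be covered. There is a constant $C_*$, independent of $n$ and $t$, such that the following hold for all large $n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For sampled inference and $0<t\le\infty$,
\[
\|\nu^Tf_t(\cdot,\omega)-\nu^Tf^*\|_2^2\le C_*\big(n/t+n^{-1/2}\big).
\]
\item For full-graph inference and $0<t<\infty$,
\[
\|\nu^Tf_t(\cdot,o)-\nu^Tf^*\|_2^2\le C_*\big(n/t+n^{-1/2}+t/n^2\big).
\]
\item For (WR), if every $np_l(v)$ is an integer, then $\|\nu^Tf_\infty(\cdot,o)-\nu^Tf^*\|_2\le C_*/n$.
\end{enumerate}
\end{theorem}

The reason is that the hidden layers can deliver any prescribed message $g_v$ from each node $v$, almost regardless of their own samples. They cannot cancel the noise in the last aggregation. That noise costs $Q(g)/(2n)$, and after a time of order $n$ this small penalty decides which interpolant is selected.

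Together, the two theorems locate the transition exactly. Call a covered vector $\nu$ \emph{nontrivial} if $(\nu^T\ones,\nu^TA)$ is not in the span of the training rows $(1,A(x,:))$, $x\in b$. Such a vector exists whenever $A$ is invertible and $|U|>N_b$, because the covered vectors then form a space of dimension $|U|$. Training coordinates are covered, so a nontrivial $\nu$ can always be chosen to vanish on $b$.

\begin{corollary}\label{cor:threshold}
Let Assumption~\ref{ass:generic} hold and let $\nu$ be a nontrivial covered vector.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item As $n\to\infty$, the mean and covariance of $f_t(\cdot,o)$ converge to those of $f_t^{\full}$ uniformly over $0\le t\le T_n$ if and only if $T_n/n\to0$.
\item If $t_n/n\to\infty$ and $t_n/n^2\to0$, then $\var[\nu^Tf_{t_n}(\cdot,o)]\to0$, whereas $\var[\nu^Tf^{\full}_{t_n}]$ has a positive limit.
\end{enumerate}
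\end{corollary}

\subsection{Discussions}\label{sec:discussions}
We now return to the masked model. Let $\widetilde f_t$ be defined like $f_t^{\full}$, with $(\widetilde K,\widetilde\Theta)$ in place of $(K,\Theta)$. The following result is a quantitative form of Theorem~7 of \citet{Niu2025} in its original setting.

\begin{proposition}\label{prop:masked}
There is a constant $C_*$, depending only on $L$, $B$, $\sigma_w$, $\sigma_b$, and $\phi$, such that every $\eps$-accurate sampler satisfies $|\widetilde K-K|\le C_*\eps^2$ and $|\widetilde\Theta-\Theta|\le C_*\delta$ entrywise. If $C_*\kappa_t\delta\le1$, the means of $\widetilde f_t$ and $f_t^{\full}$ differ entrywise by at most $C_*\kappa_t^2\delta$, and their covariances by at most $C_*\kappa_t^3\delta$. When $\lambda>0$, these bounds are uniform over $0\le t\le\infty$.
\end{proposition}

Hence the masked model stays near full-graph training forever. It approximates resampled training for $t=o(\eps^{-2})$, but it does not show the collapse in Theorem~\ref{thm:late}.

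\citet[Section~6]{Niu2025} observed that sampling seems to enlarge the prior and posterior covariances, and they left a proof or disproof open. Corollary~\ref{cor:threshold}(ii) disproves this for the resampled GP. The same holds for the posterior: conditioning can only decrease a Gaussian covariance, while the full-graph prior and posterior covariances have the same limit as $t\to\infty$. In the masked model, the Loewner inequality $\widetilde K\succeq K$ can fail already at initialization.

\begin{proposition}\label{prop:loewner}
Let $L=2$, $\phi=\mathrm{ReLU}$, $\sigma_w=1$, $X^{(0)}=\ones\in\real^{3\times1}$, and
\[
A=\begin{bmatrix}1&0&0\\0&1/2&1/2\\0&1/2&1/2\end{bmatrix}.
\]
Use node-wise sampling with $k=1$, or layer-wise sampling without replacement with $q_l=(1,\frac12,\frac12)$. Then $\widetilde K-K$ is indefinite. Moreover, $\widetilde K\ne\mean K_{\omega\omega}$ for all sufficiently small $\sigma_b$.
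\end{proposition}

\section{From GCN to GraphSAGE}\label{sec:sage}
GraphSAGE~\citep{Hamilton2017} adds an unsampled term $\sigma_wd_{l-1}^{-1/2}X^{(l-1)}W_1^{(l)}$, with independent weights, to $Z^{(l)}$. This adds $\sigma_w^2C^{(l-1)}$ to the covariance recursion and $\sigma_w^2V^{(l-1)}$ to the NTK recursion. Our upper bounds are proved one building block at a time, and the new block is an exact aggregation.

\begin{theorem}\label{thm:sage}
Theorem~\ref{thm:early} and Proposition~\ref{prop:masked} hold for GraphSAGE.
\end{theorem}

We make no such claim for Theorem~\ref{thm:late}. The extra term lets the network fit the labels without using the last aggregation, so the late-time problem is different.

\section{Further Related Work and Concluding Remarks}
Optimization guarantees for sampled GCN training were obtained through consistent gradients~\citep{Chen2018} and variance reduction~\citep{ChenZhuSong2018}. More recently, \citet{Liu2026} compared full-graph and mini-batch training in terms of batch size and fanout. \citet{Wang2026} used backward error analysis to derive a regularizer caused by a finite step size. The effect studied here is separate, since it is present in continuous time.

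The idea that weak noise selects a different interpolant on a slow time scale is not ours. \citet{Shalova2024} derive slow dynamics along the zero-loss set for general noise injection. \citet{Lin2022} observe that vanishing augmentation can change the limiting estimator in linear regression. The closest result is that of \citet{Zhang2023}, who find a transition in augmented kernel ridge regression when the ridge parameter is comparable to the noise variance. They assume a differentiable feature map, which the ReLU NTK does not have, and their constants depend on the data set. Our contributions are the sharp and graph-uniform rates, the exact time threshold, and the feature-independent limit, which is specific to neighborhood aggregation. Treating the last hidden layer as a free variable resembles the unconstrained features model~\citep{Kothapalli2023}. Here that reduction is proved from the dynamics.

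Our results concern the infinite-width, continuous-time model~\eqref{eqn:ODE}. We do not estimate the width and step size that a finite network needs in order to follow it up to time $n$. The constants in Theorem~\ref{thm:late} depend on the graph, and they can be large when nodes are hard to distinguish. For node-wise sampling, Proposition~\ref{prop:sharp} shows that agreement can end at a time of order $k$, but we have not identified the subsequent limit on growing graphs.

\begin{thebibliography}{99}\small

\bibitem[Bishop(1995)]{Bishop1995}
C.~M. Bishop. Training with noise is equivalent to Tikhonov regularization. \emph{Neural Computation}, 7(1), 1995.

\bibitem[Chen and Luss(2018)]{Chen2018}
J.~Chen and R.~Luss. Stochastic gradient descent with biased but consistent gradient estimators. arXiv:1807.11880, 2018.

\bibitem[Chen et~al.(2018a)]{Chen2018a}
J.~Chen, T.~Ma, and C.~Xiao. FastGCN: Fast learning with graph convolutional networks via importance sampling. In \emph{ICLR}, 2018a.

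\bibitem[Chen et~al.(2018b)]{ChenZhuSong2018}
J.~Chen, J.~Zhu, and L.~Song. Stochastic training of graph convolutional networks with variance reduction. In \emph{ICML}, 2018b.

\bibitem[Cover and Thomas(2006)]{Cover2006}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem[Dao et~al.(2019)]{Dao2019}
T.~Dao, A.~Gu, A.~J. Ratner, V.~Smith, C.~De~Sa, and C.~R\'e. A kernel theory of modern data augmentation. In \emph{ICML}, 2019.

\bibitem[Du et~al.(2019)]{Du2019}
S.~S. Du, K.~Hou, B.~P\'oczos, R.~Salakhutdinov, R.~Wang, and K.~Xu. Graph neural tangent kernel: Fusing graph neural networks with graph kernels. In \emph{NeurIPS}, 2019.

\bibitem[Hamilton et~al.(2017)]{Hamilton2017}
W.~L. Hamilton, R.~Ying, and J.~Leskovec. Inductive representation learning on large graphs. In \emph{NeurIPS}, 2017.

\bibitem[Hron et~al.(2020)]{Hron2020}
J.~Hron, Y.~Bahri, J.~Sohl-Dickstein, and R.~Novak. Infinite attention: NNGP and NTK for deep attention networks. In \emph{ICML}, 2020.

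\bibitem[Jacot et~al.(2018)]{Jacot2018}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Kipf and Welling(2017)]{Kipf2017}
T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.

\bibitem[Kothapalli et~al.(2023)]{Kothapalli2023}
V.~Kothapalli, T.~Tirer, and J.~Bruna. A neural collapse perspective on feature evolution in graph neural networks. arXiv:2307.01951, 2023.

\bibitem[Lee et~al.(2019)]{Lee2019}
J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. In \emph{NeurIPS}, 2019.

\bibitem[Leshno et~al.(1993)]{Leshno1993}
M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6(6), 1993.

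\bibitem[Lin et~al.(2022)]{Lin2022}
C.-H. Lin, C.~Kaushik, E.~L. Dyer, and V.~Muthukumar. The good, the bad and the ugly sides of data augmentation: An implicit spectral regularization perspective. arXiv:2210.05021, 2022.

\bibitem[Liu et~al.(2026)]{Liu2026}
M.~Liu, D.~Zheng, J.~Su, and C.~Wu. Full-graph vs.\ mini-batch training: Comprehensive analysis from a batch size and fan-out size perspective. arXiv:2601.22678, 2026.

\bibitem[Niu et~al.(2023)]{Niu2023}
Z.~Niu, M.~Anitescu, and J.~Chen. Graph neural network-inspired kernels for Gaussian processes in semi-supervised learning. In \emph{ICLR}, 2023.

\bibitem[Niu et~al.(2025)]{Niu2025}
Z.~Niu, M.~Anitescu, and J.~Chen. Neighborhood sampling does not learn the same graph neural network. arXiv:2509.22868, 2025.

\bibitem[Shalova et~al.(2024)]{Shalova2024}
A.~Shalova, A.~Schlichting, and M.~Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.

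\bibitem[Wang et~al.(2026)]{Wang2026}
C.~Wang, A.~Vialle, R.~Vaysse, and T.~Bonald. Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480, 2026.

\bibitem[Zhang and Li(2023)]{Zhang2023}
T.~Zhang and K.~Li. Understanding overfitting in adversarial training via kernel regression. arXiv:2304.06326, 2023.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proof}
We write $\lesssim$ for inequality up to a constant. In Sections~\ref{sec:pf.late} and~\ref{sec:pf.threshold}, the constant may depend on any fixed problem data, but not on $n$, $t$, or the initialization. Elsewhere, it depends only on $L$, $B$, $\sigma_w$, $\sigma_b$, and $\phi$.

\subsection{Feature vectors and two lemmas}
Let $H_0=\real^{d_0}$ and $\chi^{(0)}_\omega(v)=u^{(0)}_\omega(v)=X^{(0)}(v,:)/\sqrt{d_0}$. Given $H_{l-1}$, let $W_l$ be an isonormal process on $\real\oplus H_{l-1}$, that is, a linear isometry into a space of centered jointly Gaussian variables. Let $H_l$ be the $L^2$ space of the $\sigma$-field it generates. For every tuple $\omega$ of matrices, define
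\begin{gather*}
z^{(l)}_\omega(x)=\sigma_b\oplus\sigma_w\sum_v(A_l)_{xv}\chi^{(l-1)}_\omega(v),\qquad
\Phi^{(l)}_\omega(x)=\sigma_b\oplus\sigma_w\sum_v(A_l)_{xv}u^{(l-1)}_\omega(v),\\
\chi^{(l)}=\phi(W_lz^{(l)}),\qquad
\dot\chi^{(l)}=\dot\phi(W_lz^{(l)}),\qquad
u^{(l)}=\chi^{(l)}\oplus\big(\dot\chi^{(l)}\otimes\Phi^{(l)}\big).
\end{gather*}
Given $\omega$, these are fixed vectors in Hilbert spaces, and those of layer $l$ depend only on $A_1,\ldots,A_l$. By induction, the Gram matrices of $z,\Phi,\chi,\dot\chi,u$ are the matrices $K,\Theta,C,\dot C,V$ of~\eqref{eqn:kernels}, respectively.

We may thus take $f_0(x,\omega)=W_Lz^{(L)}_\omega(x)$, so that $W_L$ carries all the randomness of the initialization. Equip $\real^b$ with the norm $|a|_b^2=N_b^{-1}\sum_{x\in b}a_x^2$. The solution of~\eqref{eqn:ODE} is $f_t(x,\omega)=f_0(x,\omega)+\ip{h_t}{\Phi^{(L)}_\omega(x)}$, where
\begin{equation}\label{eqn:flow}
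h_0=0,\qquad\frac{dh_t}{dt}=-\nabla\tL(h_t),\qquad
\tL(h)=\tfrac12\mean_\omega\big|f_0(\cdot,\omega)+\ip{h}{\Phi^{(L)}_\omega(\cdot)}-y\big|_b^2.
\end{equation}

For ReLU, the tangent feature can move by $\sqrt\eps$ in norm. Part (c) of the next lemma shows that its inner product with an independent tangent feature moves only by $O(\eps)$. This is why ReLU has the same time scale as smooth activations.

\begin{lemma}\label{lem:kernel}
Let $\omega$ be $\eps$-accurate, and let $\omega'$ be either $o$ or an independent copy of $\omega$. In every layer and for all nodes $x,x'$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|z_{\omega'}(x)\|_2+\|\Phi_{\omega'}(x)\|_2\lesssim1$ and $\|z_\omega(x)-z_o(x)\|_2\lesssim\eps$;
\item $\|\Phi_\omega(x)-\Phi_o(x)\|_2^2\lesssim\delta$;
\item $\|\ip{\Phi_\omega(x)-\Phi_o(x)}{\Phi_{\omega'}(x')}\|_2\lesssim\eps$;
\item $\|\mean z_\omega(x)-z_o(x)\|\lesssim\delta$ and $|\mean\ip{\Phi_\omega(x)}{\Phi_{\omega'}(x')}-\ip{\Phi_o(x)}{\Phi_o(x')}|\lesssim\delta$.
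\end{enumerate}
\end{lemma}

\begin{proof}
If $(e_v,\bar e_v)_v$ is independent of $A_l$, Definition~\ref{def:accurate} and the triangle inequality give
\begin{align}
\Big\|\sum_v(A_l)_{xv}e_v\Big\|_2&\le(B+1)\max_v\|e_v\|_2,\label{eqn:agg1}\\
\Big\|\sum_v(A_l)_{xv}e_v-\sum_vA_{xv}\bar e_v\Big\|_2&\le(B+1)\max_v\|e_v-\bar e_v\|_2+\eps\max_v\|\bar e_v\|_2.\label{eqn:agg2}
\end{align}
We use induction on the layer, starting from $\chi^{(0)}=u^{(0)}$, which does not depend on $\omega$. At a given node, put $d=z_\omega-z_o$. The function $\dot\chi$ is bounded pointwise, $\|\chi\|\lesssim1+\|z\|$, and
\begin{equation}\label{eqn:act}
\|\chi_\omega-\chi_o\|\lesssim\|d\|,\qquad\|\dot\chi_\omega-\dot\chi_o\|_{L^1}\lesssim\|d\|.
\end{equation}
These follow from Lipschitz continuity, except for the second bound for ReLU. There, the $L^1$ norm equals $\theta/\pi$, where $\theta$ is the angle between $z_\omega$ and $z_o$, and $\theta\le\pi\|d\|/\|z_o\|\le\pi\|d\|/\sigma_b$.

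Part (a) follows from these bounds and~\eqref{eqn:agg1}--\eqref{eqn:agg2}.

For (b), note that $\|\dot\chi_\omega-\dot\chi_o\|^2$ is $O(\|d\|^2)$ for smooth $\phi$ and $O(\|d\|)$ for ReLU. Its mean is therefore $O(\delta)$. Since
\[
\dot\chi_\omega\otimes\Phi_\omega-\dot\chi_o\otimes\Phi_o=(\dot\chi_\omega-\dot\chi_o)\otimes\Phi_o+\dot\chi_\omega\otimes(\Phi_\omega-\Phi_o),
\]
the induction hypothesis gives $\|u_\omega-u_o\|_2^2\lesssim\delta$. Now apply~\eqref{eqn:agg2}.

For (c), evaluate the vectors indexed by $\omega$ and $o$ at $v$, and those indexed by $\omega'$ at $v'$. Then
\[
\ip{u_\omega-u_o}{u_{\omega'}}=\ip{\chi_\omega-\chi_o}{\chi_{\omega'}}
+\ip{\dot\chi_\omega}{\dot\chi_{\omega'}}\ip{\Phi_\omega-\Phi_o}{\Phi_{\omega'}}
+\ip{\dot\chi_\omega-\dot\chi_o}{\dot\chi_{\omega'}}\ip{\Phi_o}{\Phi_{\omega'}}.
\]
By~\eqref{eqn:act}, the first and third terms are $O(\|d\|(\|\chi_{\omega'}\|+\|\Phi_{\omega'}\|))$. Their root mean square is $O(\eps)$ by (a) and independence. The second term is $O(\eps)$ in root mean square by induction. To pass to the next layer, apply~\eqref{eqn:agg2} to the sum over $v$, with $e_v=\ip{u_\omega(v)}{u_{\omega'}(v')}$ and $\bar e_v=\ip{u_o(v)}{u_{\omega'}(v')}$. Then apply~\eqref{eqn:agg1} to the sum over $v'$.

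For ReLU, (d) follows from (a) and two applications of (c). For smooth $\phi$, it suffices to show that $\|\mean z_\omega-z_o\|+\|\mean\Phi_\omega-\Phi_o\|\lesssim\eps^2$. Suppose this holds in layer $l$. Taylor's theorem gives $\chi_\omega-\chi_o=\dot\phi(W_lz_o)W_ld+O(\|d\|^2)$ in $H_l$, because $\|(W_ld)^2\|=\sqrt3\|d\|^2$. Hence
\[
\|\mean\chi_\omega-\chi_o\|\lesssim\|\mean d\|+\mean\|d\|^2\lesssim\eps^2.
\]
The same argument applies to $\dot\chi$. The difference $\dot\chi_\omega\otimes\Phi_\omega-\dot\chi_o\otimes\Phi_o$ consists of two terms linear in the differences and the term $(\dot\chi_\omega-\dot\chi_o)\otimes(\Phi_\omega-\Phi_o)$. The last has expected norm $O(\eps^2)$ by (b) and Cauchy--Schwarz. Thus $\|\mean u_\omega-u_o\|\lesssim\eps^2$. Since $A_{l+1}$ has mean $A$ and is independent of these vectors, the claim holds in layer $l+1$.
\end{proof}

The second lemma is a version, with derivatives, of the classical independence of nonpolynomial ridge functions; compare \citet{Leshno1993}.

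\begin{lemma}\label{lem:indep}
Let $W$ be isonormal on $\real\oplus H$. Let $z_j=\sigma_b\oplus\bar z_j$ be finitely many distinct vectors, and let $c_j\in\real$ and $e_j\in H$. If
\[
\sum_j\big[c_j\phi(Wz_j)+\dot\phi(Wz_j)\,W(0\oplus e_j)\big]=0\quad\text{almost surely},
\]
then all $c_j$ and $e_j$ vanish.
\end{lemma}

\begin{proof}
We may assume that $H$ is finite-dimensional. For almost every $w\in H$, the function
\[
s\mapsto\sum_j\big[c_j\phi(s+\ip w{\bar z_j})+\ip w{e_j}\dot\phi(s+\ip w{\bar z_j})\big]
\]
vanishes almost everywhere. Its Fourier transform, as a tempered distribution, is $m_w\widehat\phi$, where
\[
m_w(\tau)=\sum_j\big(c_j+i\tau\ip w{e_j}\big)e^{i\tau\ip w{\bar z_j}}.
\]
The activation is Lipschitz and not affine, so it is not a polynomial. Hence the support of $\widehat\phi$ contains some $\tau_0\ne0$. It follows that $m_w(\tau_0)=0$ for almost every $w$, and by continuity for every $w$. Choose $w_0$ for which the numbers $\ip{w_0}{\bar z_j}$ are distinct, and put $w=sw_0$. The functions $e^{ias}$ and $se^{ias}$ with distinct frequencies $a$ are linearly independent. Therefore $c_j=0$ and $\ip{w_0}{e_j}=0$. Such $w_0$ are dense, so $e_j=0$.
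\end{proof}

\subsection{Proof of Theorem~\ref{thm:early} (Agreement with the full graph)}\label{sec:pf.early}
All feature vectors here belong to layer $L$. Let $m(x)=\mean\Phi_\omega(x)$. Define operators $T$, with values in $\real^b$, and $\Psi$, with values in $L^2(\omega;\real^b)$, by
\[
(Th)_x=\ip{m(x)}h,\qquad(\Psi h)(x,\omega)=\ip{\Phi_\omega(x)-m(x)}h.
\]
On the training nodes, put $r=y-\mean_\omega f_0(\cdot,\omega)$ and $\xi=f_0-\mean_\omega f_0$. Then
\[
\tL(h)=\tfrac12|Th-r|_b^2+\tfrac12\|\Psi h+\xi\|^2,
\]
with Hessian $S=T^*T+\Psi^*\Psi$. The matrix $G=TT^*$ has entries $\ip{m(x)}{m(x')}/N_b$. Let $T_o$, $r_o$, and $G_o=\Theta_{bb}/N_b$ be the corresponding objects without sampling.

We prove both inequalities together. Let $w=\Phi_{\omega'}(x)$, where $\omega'$ is the sample used for inference. Put $\delta'=\delta$ if $\omega'=o$, and $\delta'=\eps$ if $\omega'$ is random. The operator norm of an $N_b\times N_b$ matrix is at most $N_b$ times its largest absolute entry. Lemma~\ref{lem:kernel} therefore yields
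\begin{equation}\label{eqn:inputs}
\begin{gathered}
\|G-G_o\|\lesssim\delta,\qquad\|r-r_o\|_2\lesssim\delta,\qquad\|r\|_2+\|Tw\|_2\lesssim1,\qquad\|\xi\|_2\lesssim\eps,\\
\|Tw-T_o\Phi_o(x)\|_2\lesssim\delta',\qquad\|\Psi w\|_2\lesssim\eps,\qquad\|\Psi T^*\|\lesssim\eps.
\end{gathered}
\end{equation}
The bound on $\Psi w$ follows from part (c), because a variance is at most the second moment about any point. Averaging that bound over a random $\omega'$ gives $\|\Psi m(x')\|\lesssim\eps$. The last bound then follows from $T^*a=N_b^{-1}\sum_{x'\in b}a_{x'}m(x')$.

For $C_*$ large, the condition $C_*\kappa_t\delta\le1$ implies
\begin{equation}\label{eqn:kappa}
\int_0^t\|e^{-sG}\|\,ds\le2\kappa_t.
\end{equation}
Indeed, the integral is at most $t$, and if $t>1/\lambda$, then $G\succeq(\lambda/2)I$. The same bound holds for $G_o$.

\textbf{Step 1: The flow without the variance penalty.}
Let $R_t=\int_0^te^{-sG}ds$, and define $R_t^o$ in the same way from $G_o$. The gradient flow of $\frac12|Th-r|_b^2$ from zero is $\bar h_t=T^*R_tr$. Likewise,
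\[
f_t^{\full}(x)=f_0(x,o)+\ip{T_o\Phi_o(x)}{R_t^or_o}_b.
\]
Duhamel's formula $e^{-sG}-e^{-sG_o}=\int_0^se^{-(s-\tau)G}(G_o-G)e^{-\tau G_o}d\tau$ and~\eqref{eqn:kappa} give
\begin{equation}\label{eqn:R}
\|R_t-R_t^o\|\le4\kappa_t^2\|G-G_o\|\lesssim\kappa_t^2\delta.
\end{equation}
The vector $w$ is independent of the initialization. Combining~\eqref{eqn:inputs}, \eqref{eqn:R}, and Lemma~\ref{lem:kernel}(a), we obtain
\begin{equation}\label{eqn:step1}
\|f_0(x,\omega')+\ip w{\bar h_t}-f_t^{\full}(x)\|_2\lesssim\kappa_t^2\delta'.
\end{equation}

\textbf{Step 2: The vector $\Psi e^{-sS}w$ stays small.}
Let $F_s=\Psi e^{-sT^*T}w=\Psi w-\Psi T^*R_sTw$. By~\eqref{eqn:kappa},
\[
\|F_0\|+\int_0^t\|F_s'\|\,ds\le M:=\|\Psi w\|+2\kappa_t\|\Psi T^*\|\,|Tw|_b,\qquad\|M\|_2\lesssim\kappa_t\eps.
\]
Put $P_s=\int_0^se^{-\tau S}d\tau$ and $\Gamma_s=\Psi P_s\Psi^*$. Since $\Psi^*\Psi\preceq S$,
\[
\|\Gamma_s\|=\|P_s^{1/2}\Psi^*\Psi P_s^{1/2}\|\le\|P_s^{1/2}SP_s^{1/2}\|=\|I-e^{-sS}\|\le1.
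\]
Duhamel's formula and an integration by parts give
\[
\Psi e^{-sS}w=F_s-\int_0^s\Gamma'_{s-\tau}F_\tau\,d\tau=F_s-\Gamma_sF_0-\int_0^s\Gamma_{s-\tau}F_\tau'\,d\tau.
\]
Hence $\|\Psi e^{-sS}w\|\le2M$ for all $s\le t$.

\textbf{Step 3: The effect of the variance penalty.}
We have $\frac d{dt}(h_t-\bar h_t)=-S(h_t-\bar h_t)-\Psi^*(\Psi\bar h_t+\xi)$. Therefore
\[
\ip w{h_t-\bar h_t}=-\int_0^t\ip{\Psi e^{-(t-s)S}w}{\Psi T^*R_sr+\xi}\,ds.
\]
The first factor has norm at most $2M$, which depends only on $\omega'$. The second has norm $O(\eps\kappa_t|r|_b+\|\xi\|)$, which depends only on the initialization. By independence and~\eqref{eqn:inputs},
\begin{equation}\label{eqn:step3}
\|\ip w{h_t-\bar h_t}\|_2\lesssim\kappa_t^2\,t\eps^2.
\end{equation}
Adding~\eqref{eqn:step1} and~\eqref{eqn:step3} proves the theorem.

\subsection{Proof of Proposition~\ref{prop:sharp} (Sharpness of the rates)}
By linearity, the mean prediction is obtained by setting $f_0=0$.

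\textbf{Part (i):}
Take two cliques of $3k$ nodes with self-loops, and join them by a $k$-regular bipartite graph. Every degree is $4k$, so $\eps^2=3/(4k)$. Give the two cliques the features $(1,0)$ and $(0,1)$. Train on one node of the first clique, with label $1$.

Let $u_i=0\oplus\sigma_wu_o^{(L-1)}(v)$ for $v$ in clique $i$. These two vectors do not depend on $k$, and they have equal norms by symmetry. They are linearly independent: by Lemma~\ref{lem:indep}, distinct values of $z$ in one layer give independent values of $\chi$, and hence distinct values of $z$ in the next. The full-graph tangent features of the cliques are
\[
m_1=(\sigma_b\oplus0)+\tfrac14(3u_1+u_2),\qquad m_2=(\sigma_b\oplus0)+\tfrac14(u_1+3u_2),
\]
and $\lambda=\|m_1\|^2$. With $\Sigma=\frac14(3u_1u_1^*+u_2u_2^*)$, the flow is
\[
\frac{dh_t}{dt}=-m_1(\ip{m_1}{h_t}-1)-\eps^2\Sigma h_t.
\]
Without sampling, the solution is $h_t^o=m_1(1-e^{-\lambda t})/\lambda$. Duhamel's formula gives $\|h_t-h_t^o\|\lesssim t\eps^2$. Let $\rho=\ip{m_1}{m_2}/\lambda$ and $m^\perp=m_2-\rho m_1$. Since $m^\perp\perp m_1$,
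\begin{equation}\label{eqn:drift}
\ip{m^\perp}{h_t-h_t^o}=-\eps^2\ip{m^\perp}{\Sigma m_1}\int_0^t\frac{1-e^{-\lambda s}}\lambda\,ds+O(t^2\eps^4).
\end{equation}

We check that the leading coefficient is nonzero. Put $s_i=\ip{u_i}{m_1}$. Then $s_1-s_2=\|u_1-u_2\|^2/4>0$ and $s_1+s_2=\|u_1+u_2\|^2/2>0$. Consequently,
\[
\rho=\frac{4\sigma_b^2+s_1+3s_2}{4\sigma_b^2+3s_1+s_2}\ge\frac{s_1+3s_2}{3s_1+s_2},
\]
and so
\[
\ip{m^\perp}{\Sigma m_1}=s_1s_2-\frac\rho4(3s_1^2+s_2^2)\le-\frac{3(s_1-s_2)^2(s_1+s_2)}{4(3s_1+s_2)}<0.
\]
The left side of~\eqref{eqn:drift} is at most $(1+|\rho|)D_t$. For $1\le t\le ck$ with $c$ small, the right side is at least a positive constant times $(1+t)/k$.

\textbf{Part (ii):}
Let $A=\frac12\ones\ones^T\in\real^{2\times2}$, $X^{(0)}=(1,-1)^T$, and $\sigma_w=\sigma_b=1$. Use uniform $p_l$ and one training node with label $1$. At both nodes, $z^{(1)}_\omega=(1,s)$, where $s$ is the average of $n$ independent random signs. Each row of $A_2$ sums to one.

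Let $\theta=|\arctan s-\arctan s'|$. The ReLU formulas~\eqref{eqn:relu} below show that every entry of $\Theta_{\omega\omega'}$ equals
\[
1+\Big(\frac12+O(s^2+s'^2)\Big)+\frac{\pi-\theta}{2\pi}(1+ss')=2-\frac{|s-s'|}{2\pi}+O(s^2+s'^2).
\]
Put $\gamma=\mean|s|/(2\pi)$. By the central limit theorem and uniform integrability, $\gamma$ is of order $n^{-1/2}$ and $\mean|s-s'|\sim\sqrt2\mean|s|$. Thus $T\Phi_o=2-\gamma+o(\gamma)$ and $G=2-\sqrt2\gamma+o(\gamma)$. By~\eqref{eqn:step3},
\[
\mean f_2(x,o)=T\Phi_o\,\frac{1-e^{-2G}}G+O(1/n),\qquad\mean f_2^{\full}(x)=1-e^{-4}.
\]
The difference is $\big[\frac12(\sqrt2-1)(1-e^{-4})-2\sqrt2e^{-4}\big]\gamma+o(\gamma)$, and the bracket exceeds $0.15$.

\subsection{Proof of Theorem~\ref{thm:late} (Collapse to label propagation)}\label{sec:pf.late}
Unless marked otherwise, $z$, $\chi$, $\dot\chi$, and $u$ belong to layer $L-1$. We write $|\omega-o|$ for the Euclidean distance. Under both samplers, $\omega$ stays in a bounded set independent of $n$. On that set, $z_\omega$ and $\chi_\omega$ are Lipschitz in $\omega$.

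\textbf{Step 1: Reduction to the last aggregation.}
Write $h=h^0\oplus h^1\oplus h^2$, following the components of $\Phi^{(L)}$ that correspond to the bias, $\chi$, and $\dot\chi\otimes\Phi^{(L-1)}$. The network with parameter $h$ outputs $\beta_h\ones+A_Lg_h(\cdot,\omega)$, where
\[
\beta_h=\sigma_b\big(W_L(1\oplus0)+h^0\big),\qquad
g_h(v,\omega)=\sigma_w\big(W_L(0\oplus\chi_\omega(v))+\ip{h^1\oplus h^2}{u_\omega(v)}\big).
\]
The vector $\zeta_h(\omega)=(\beta_h,g_h(\cdot,\omega)|_U)$ does not depend on $A_L$. Averaging over $A_L$ gives
\[
\tL(h)=\mean_\omega\ell_n(\zeta_h(\omega)),\qquad
\ell_n(\beta,g)=\tfrac12|\beta\ones+Ag-y|_b^2+\frac{Q(g)}{2n}.
\]

The form $Q$ is positive definite on $\real^U$. This is clear for (WOR). For (WR), $Q(g)=0$ forces $A_{xv}g_v/p_L(v)$ to be constant in $v$ for each $x\in b$. The zero entry in row $x$ makes this constant zero, so $g=0$. It follows that $\ell_1$ has a positive definite Hessian, and that the Hessian of $\ell_n$ lies between constant multiples of $I/n$ and $I$.

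Let $\zeta_n^*=(\beta_n^*,g_n^*)$ minimize $\ell_n$, and define the excess loss $\Delta(h)=\tL(h)-\ell_n(\zeta_n^*)$. Then
\begin{equation}\label{eqn:excess}
n^{-1}\mean_\omega|\zeta_h(\omega)-\zeta_n^*|^2\lesssim\Delta(h)\lesssim\mean_\omega|\zeta_h(\omega)-\zeta_n^*|^2.
\end{equation}

Let $M(\beta,g)=(\beta\ones+Ag)|_b$. This map is onto, because a linear dependence among the training rows $(1,A(x,:))$ would make $\Theta_{bb}$ singular. Hence $\zeta^*=(\beta^*,g^*)$ in Definition~\ref{def:lp} exists and is unique. Write $Q(g)=\ip\zeta{\widehat Q\zeta}$ with $\widehat Q$ symmetric. The Lagrange condition reads $\widehat Q\zeta^*=M^*\mu$ for some $\mu$. Choose $\zeta'$ with $M\zeta'=-\mu$. Then $\nabla\ell_n(\zeta^*+\zeta'/n)=\widehat Q\zeta'/n^2$. The inverse Hessian is $O(n)$, so
\begin{equation}\label{eqn:zeta}
|\zeta_n^*-\zeta^*|\lesssim1/n.
\end{equation}

For any fixed $h$, convexity gives $\frac d{dt}\frac12\|h_t-h\|^2\le\Delta(h)-\Delta(h_t)$. Since $\Delta(h_t)$ is nonincreasing, integration yields the standard estimate
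\begin{equation}\label{eqn:compare}
\tfrac12\|h_t-h\|^2+t\Delta(h_t)\le\tfrac12\|h\|^2+t\Delta(h).
\end{equation}
We will apply it to an $h$ of bounded norm whose excess loss is much smaller than $1/n$.

\textbf{Step 2: The hidden layers separate the nodes.}
For (WR), let $\Omega=\{o\}$. For (WOR), let $\Omega$ consist of the tuples $(AD_1,\ldots,AD_L)$ in which each $D_l$ is the identity with at most one diagonal entry set to zero. We claim that, in every layer, the finite sets $Z_v^{(l)}=\{z^{(l)}_\omega(v):\omega\in\Omega\}$ are pairwise disjoint.

For $l=1$, this is Assumption~\ref{ass:generic}. Suppose it holds in layer $l$. By Lemma~\ref{lem:indep}, for each node $w$ there is a linear functional that equals $1$ on all $\chi^{(l)}_\omega(w)$, $\omega\in\Omega$, and $0$ on the corresponding vectors of the other nodes. Applying these functionals to an equality $z^{(l+1)}_\omega(v)=z^{(l+1)}_{\omega'}(v')$ gives $A_{l+1}(v,:)=A'_{l+1}(v',:)$. Multiplying by $X^{(0)}$ and using Assumption~\ref{ass:generic} gives $v=v'$.

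\textbf{Step 3: A finite-dimensional approximation.}
We construct a finite-dimensional space $F\subset H_{L-1}$ and a linear map $\alpha:\real^U\to F$, both independent of $n$, together with vectors $\widehat\chi_\omega(v)\in F$, such that
\begin{equation}\label{eqn:approx}
\ip{\alpha(g)}{\widehat\chi_\omega(v)}=g_v,\qquad\mean\|\chi_\omega(v)-\widehat\chi_\omega(v)\|^2\lesssim n^{-3/2}\qquad(v\in U).
\end{equation}

For (WOR), if no layer drops more than one node, let $\widehat\omega\in\Omega$ be $\omega$ with its rescaling removed. Otherwise, let $\widehat\omega=o$. In the first case $|\omega-\widehat\omega|\lesssim1/n$, and the second case has probability $O(n^{-2})$. Hence $\widehat\chi_\omega=\chi_{\widehat\omega}$ has mean squared error $O(n^{-2})$. Let $F$ be the span of the vectors $\chi_\omega(v)$ with $\omega\in\Omega$ and $v\in U$. Step~2 and Lemma~\ref{lem:indep} provide $\alpha$.

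For (WR), we linearize. If $W$ is isonormal and $\|z\|\ge\sigma_b$, then
\begin{equation}\label{eqn:taylor}
\|\phi(Wz+We)-\phi(Wz)-\dot\phi(Wz)We\|_{L^2}^2\lesssim\|e\|^3.
\end{equation}
For smooth $\phi$, the left side is $O(\min\{\|e\|^2,\|e\|^4\})$. For ReLU, the remainder is at most $|We|$ and vanishes unless $|Wz|\le|We|$. If $\|e\|>\|z\|/2$, this already gives~\eqref{eqn:taylor}. Otherwise, write $We=\rho Wz+Y$, where $|\rho|\le1/2$ and $Y$ is a Gaussian independent of $Wz$ with variance at most $\|e\|^2$. On the event $|Wz|\le|We|$, we have $|We|\le2|Y|$. The density of $Wz$ is at most $1/\sigma_b$, so the left side of~\eqref{eqn:taylor} is at most
\[
4\mean\big[Y^2;\,|Wz|\le2|Y|\big]\lesssim\mean|Y|^3\lesssim\|e\|^3.
\]

Aggregation is bilinear in $A_l$ and $\chi^{(l-1)}$. Induction with~\eqref{eqn:taylor} therefore gives linear maps $J_v$, with values in $0\oplus H_{L-2}$ and independent of $n$, such that
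\[
z_\omega(v)=z_o(v)+J_v(\omega-o)+O(|\omega-o|^{3/2}).
\]
Set $\widehat\chi_\omega(v)=\chi_o(v)+\dot\chi_o(v)\,W_{L-1}J_v(\omega-o)$. By~\eqref{eqn:taylor}, its mean squared error is $O(\mean|\omega-o|^3)$. This is $O(n^{-3/2})$, because $\omega-o$ is an average of $n$ independent bounded centered terms.

Let $F$ be spanned by the vectors $\chi_o(v)$ and $\dot\chi_o(v)W_{L-1}e$, where $v\in U$ and $e$ runs over a basis of the range of $J_v$. These vectors are linearly independent by Step~2 and Lemma~\ref{lem:indep}. Let $\alpha(g)\in F$ have inner product $g_v$ with $\chi_o(v)$ and be orthogonal to all vectors of the second kind. This proves~\eqref{eqn:approx}.

\textbf{Step 4: The comparison parameter.}
Let $(e_i)$ be an orthonormal basis of $F$, and let $\Pi$ be the orthogonal projection onto $F$. Define $h^*$, which depends on the initialization, by the components
\[
h^0=\frac{\beta_n^*}{\sigma_b}-W_L(1\oplus0),\qquad
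h^1=\frac{\alpha(g_n^*)}{\sigma_w}-\sum_iW_L(0\oplus e_i)\,e_i,\qquad h^2=0.
\]
Then $\beta_{h^*}=\beta_n^*$. With $d=\chi_\omega(v)-\widehat\chi_\omega(v)$, we also have
\[
g_{h^*}(v,\omega)-g_n^*(v)=\sigma_wW_L\big(0\oplus(I-\Pi)d\big)+\ip{\alpha(g_n^*)}d.
\]
Equations~\eqref{eqn:excess}, \eqref{eqn:zeta}, and~\eqref{eqn:approx} give
\begin{equation}\label{eqn:hstar}
\mean\|h^*\|^2\lesssim1,\qquad\mean\Delta(h^*)\lesssim n^{-3/2}.
\end{equation}
Insert $h^*$ into~\eqref{eqn:compare}, and use~\eqref{eqn:excess} and~\eqref{eqn:zeta}. We obtain
\begin{equation}\label{eqn:late}
\|\zeta_{h_t}(\omega)-\zeta^*\|_2^2\lesssim n/t+n^{-1/2},\qquad\mean\|h_t\|^2\lesssim1+tn^{-3/2}.
\end{equation}
The first bound extends to $t=\infty$ by Fatou's lemma.

\textbf{Part (i):}
We have $\nu^Tf_t(\cdot,\omega)=\beta_{h_t}\nu^T\ones+(A_L^T\nu)^Tg_{h_t}(\cdot,\omega)$. Under layer-wise sampling, $A_L=AD$ for a bounded diagonal matrix $D$. Hence $A_L^T\nu=DA^T\nu$ is bounded and supported on $U$. Also, $\mean|A_L^T\nu-A^T\nu|^2\lesssim1/n$. The claim follows from~\eqref{eqn:late}.

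\textbf{Part (ii):}
The inference sample is independent of $h_t$. Lemma~\ref{lem:kernel}(a,b) and~\eqref{eqn:late} give
\[
\|f_t(x,\omega)-f_t(x,o)\|_2^2\lesssim n^{-1}+n^{-1/2}\mean\|h_t\|^2\lesssim n^{-1/2}+t/n^2.
\]
Combine this with part (i).

\textbf{Part (iii):}
Fix $n$ and the initialization. There are finitely many distinct points $z_\omega(v)$ with $v\in U$ and $\omega$ in the support of the sampler. By Lemma~\ref{lem:indep}, we can prescribe $g_h$ arbitrarily on these points. Choose $h$ so that $\beta_h=\beta_n^*$ and $g_h(v,\omega)=g_n^*(v')$, where $v'\in U$ minimizes $\|z_\omega(v)-z_o(v')\|$ and ties are broken in a fixed order.

By Step~2, $v'=v$ unless $|\omega-o|$ exceeds a positive constant. Hoeffding's inequality and~\eqref{eqn:excess} thus give $\Delta(h_\infty)\le\Delta(h)\lesssim e^{-cn}$ for some $c>0$.

When all $np_l(v)$ are integers, the empirical distribution of $n$ draws equals $p_l$ with probability at least $(n+1)^{-N}$~\citep[Theorem~11.1.4]{Cover2006}. So $\omega=o$ with probability at least $(n+1)^{-NL}$. By~\eqref{eqn:excess},
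\[
|\zeta_{h_\infty}(o)-\zeta_n^*|^2\lesssim n^{NL+1}e^{-cn}.
\]
Together with~\eqref{eqn:zeta}, this proves the claim.

\subsection{Proof of Corollary~\ref{cor:threshold} (The exact time threshold)}\label{sec:pf.threshold}
\textbf{Part (ii):}
The first limit follows from Theorem~\ref{thm:late}(ii). Since $\Theta_{bb}$ is invertible, $f_t^{\full}$ converges in mean square as $t\to\infty$. The centered part of $\nu^Tf_\infty^{\full}$ is $\widetilde\nu^Tf_0(\cdot,o)$, where $\widetilde\nu-\nu$ is deterministic and supported on $b$. Its variance is
\[
\sigma_\nu^2=\sigma_b^2(\widetilde\nu^T\ones)^2+\sigma_w^2\Big\|\sum_v(A^T\widetilde\nu)_v\,\chi_o^{(L-1)}(v)\Big\|^2.
\]
The vectors $\chi_o^{(L-1)}(v)$ are linearly independent, by Step~2 above and Lemma~\ref{lem:indep}. Since $\nu$ is nontrivial, $(\widetilde\nu^T\ones,\widetilde\nu^TA)\ne0$. Hence $\sigma_\nu^2>0$.

\textbf{Part (i):}
If $T_n/n\to0$, Theorem~\ref{thm:early} gives uniform convergence in mean square. The means and covariances follow, because $\|f_t^{\full}(x)\|_2$ is bounded in $t$.

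Conversely, suppose that convergence is uniform and that $T_n\ge\tau_0n$ along a subsequence, for some $\tau_0>0$. Put
\[
Y_n(\tau)=\nu^Tf_{\tau n}(\cdot,o),\qquad\psi_n(\tau)=\mean[Y_n(\tau)^2]-(\mean Y_n(\tau))^2.
\]
Along this subsequence, $\psi_n(\tau)\to\sigma_\nu^2$ for all $0<\tau\le\tau_0$. We extend this convergence to larger $\tau$ by analyticity.

Write~\eqref{eqn:flow} as $\tL(h)=\frac12\|\mathcal Th-\widetilde y\|^2$, where $\mathcal T$ is deterministic and has finite rank, so that $S=\mathcal T^*\mathcal T$. Then
\[
h_t=(I-e^{-tS})h^*-\Big(\int_0^te^{-sS}ds\Big)\mathcal T^*(\mathcal Th^*-\widetilde y).
\]
This formula extends $h_t$ and $\psi_n$ to entire functions. For $\operatorname{Re}t\ge0$ and $\mu\ge0$, we have $|1-e^{-t\mu}|\le\min\{2,|t|\mu\}\le\sqrt{2|t|\mu}$. The singular value decomposition of $\mathcal T$ then gives
\[
\|h_t\|\le2\|h^*\|+2\sqrt{|t|\,\tL(h^*)}.
\]
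By~\eqref{eqn:hstar}, $\mean\tL(h^*)\le\ell_n(\zeta^*)+\mean\Delta(h^*)\lesssim1/n$. Therefore $|\psi_n(\tau)|\lesssim1+|\tau|$ on the right half-plane, uniformly in $n$.

By Vitali's convergence theorem and the identity theorem, $\psi_n(\tau)\to\sigma_\nu^2$ along the subsequence for every $\tau>0$. However, Theorem~\ref{thm:late}(ii) gives $\limsup_n\psi_n(\tau)\le C_*/\tau$. For large $\tau$, this is a contradiction.

\subsection{Proof of Proposition~\ref{prop:masked} (Rates for the masked model)}
Let $M$ be positive semidefinite. Viewing $M$ as a Gram matrix, Definition~\ref{def:accurate} and Cauchy--Schwarz show that every entry of
\[
\mean[A_lMA_l^T]-AMA^T=\mean[(A_l-A)M(A_l-A)^T]
\]
is at most $\eps^2\max_vM_{vv}$ in absolute value. By induction, all masked kernels are positive semidefinite with bounded entries. The diagonals of $K^{(l)}$ and $\widetilde K^{(l)}$ are at least $\sigma_b^2$.

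On such matrices, in the entrywise maximum norm, the map $K\mapsto C$ is Lipschitz. The map $K\mapsto\dot C$ is Lipschitz for smooth $\phi$ and $\frac12$-H\"older for ReLU. For smooth $\phi$, this follows from the Gaussian interpolation identity
\[
\frac d{ds}\mean F(Z_s)=\frac12\sum_{i,j}(\widetilde K-K)_{ij}\mean\partial_i\partial_jF(Z_s),
\]
where $Z_s$ is centered Gaussian with covariance $(1-s)K+s\widetilde K$. We apply it to $2\times2$ blocks, with $F=\phi\otimes\phi$ and $F=\dot\phi\otimes\dot\phi$. For ReLU, the closed forms are~\citep[Appendix~C]{Niu2025}
\begin{equation}\label{eqn:relu}
C_{xx'}=\frac{\sqrt{K_{xx}K_{x'x'}}}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big),\qquad
\dot C_{xx'}=\frac{\pi-\theta}{2\pi},
\end{equation}
where $\cos\theta=K_{xx'}/\sqrt{K_{xx}K_{x'x'}}$. The correlation $\cos\theta$ is Lipschitz in $K$. The expression in parentheses has derivative $\pi-\theta$ with respect to $\cos\theta$, and $\arccos$ is $\frac12$-H\"older.

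Induction in~\eqref{eqn:masked} now gives $|\widetilde K^{(l)}-K^{(l)}|\lesssim\eps^2$ entrywise. The matrices $\dot C^{(l)}$ of the two models then differ by $O(\delta)$, and a second induction gives $|\widetilde\Theta^{(l)}-\Theta^{(l)}|\lesssim\delta$.

As in Section~\ref{sec:pf.early}, $f_t^{\full}(x)=f_0(x,o)+\ip{a_x}{y-f_0(\cdot,o)}_b$, where $a_x=R_t^o\Theta_{bx}$. Its mean is $\ip{a_x}y_b$, and its covariance is
\[
K_{xx'}-\ip{a_x}{K_{bx'}}_b-\ip{a_{x'}}{K_{bx}}_b+\ip{a_x}{N_b^{-1}K_{bb}a_{x'}}_b.
\]
The same formulas hold with tildes. Applying~\eqref{eqn:kappa} and~\eqref{eqn:R} with $G=\widetilde\Theta_{bb}/N_b$ gives $|a_x|_b+|\widetilde a_x|_b\lesssim\kappa_t$ and $|\widetilde a_x-a_x|_b\lesssim\kappa_t^2\delta$. Subtracting the formulas proves the claim.

\subsection{Proof of Proposition~\ref{prop:loewner} (Failure of the Loewner order)}
Let $s^2=1+\sigma_b^2$. Without sampling, every entry of $K^{(1)}$ is $s^2$ and every entry of $C^{(1)}$ is $s^2/2$. Under either sampler, for $v\in\{2,3\}$,
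\[
\widetilde K^{(1)}_{11}=\widetilde K^{(1)}_{1v}=s^2,\qquad\widetilde K^{(1)}_{vv}=s^2+\tfrac12.
\]
Thus $\widetilde C^{(1)}_{11}=s^2/2$ and $\widetilde C^{(1)}_{1v}=\mean[\phi(Z)\phi(Z+Z')]$, where $Z$ and $Z'$ are independent centered Gaussians with variances $s^2$ and $1/2$. For ReLU, $\mean[\phi(Z+Z')\mid Z]>\phi(Z)$, so $\widetilde C^{(1)}_{1v}>s^2/2$.

The first row of $A_2$ is deterministic. Hence $\widetilde K_{11}=K_{11}$ and $\widetilde K_{12}>K_{12}$. The leading $2\times2$ block of $\widetilde K-K$ has a negative determinant, so the matrix is indefinite.

This calculation is also valid at $\sigma_b=0$. In that case, $z^{(1)}_\omega(v)=\rho_vz^{(1)}_o(1)$, where $\rho_v\ge0$ is the $v$-th row sum of $A_1$ and has mean one. Homogeneity of ReLU gives $C^{(1)}_{\omega\omega}(1,v)=\rho_v/2$. Therefore $\mean K_{\omega\omega}(1,2)=K_{12}<\widetilde K_{12}$. By continuity, $\mean K_{\omega\omega}(1,2)<\widetilde K_{12}$ for small $\sigma_b>0$ as well.

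\subsection{Proof of Theorem~\ref{thm:sage} (GraphSAGE)}
Append the direct summand $\sigma_w\chi^{(l-1)}_\omega(x)$ to $z^{(l)}_\omega(x)$, and append $\sigma_wu^{(l-1)}_\omega(x)$ to $\Phi^{(l)}_\omega(x)$. The resulting vectors realize the GraphSAGE kernels. Each new summand is an aggregation with the deterministic matrix $I$, which satisfies~\eqref{eqn:agg1} and~\eqref{eqn:agg2} with $I$ in place of both $A_l$ and $A$. Hence the induction in Lemma~\ref{lem:kernel} applies to each summand separately. The proof of Theorem~\ref{thm:early} uses the architecture only through that lemma. In the proof of Proposition~\ref{prop:masked}, the new terms add $\sigma_w^2(\widetilde C^{(l-1)}-C^{(l-1)})$ and $\sigma_w^2(\widetilde V^{(l-1)}-V^{(l-1)})$ to the two error recursions, which changes only the constants.

\end{document}
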